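# The Space Cost of Hiding Arrival Order in Private Sliding Window Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Upadhyay (2019) calls two streams adjacent when the frequency vectors of their windows differ by at most one. Privacy in this sense conceals the order of arrival, which event-level privacy does not require. With unlimited memory the difference is immaterial, because the window can be shuffled. What does it cost in small space? We answer this question for the high-dimensional minimum enclosing ball, with polylogarithmically many outliers and a small additive error. Under event-level privacy, ratio $4/3$ takes polylogarithmic space. Under Upadhyay's definition, for every fixed ratio $\rho\in[1,2)$, the space needed for a window of size $w$ is
$$\widetilde\Theta\big(w^{1/\lfloor \rho/(2-\rho)\rfloor}\big).$$
The exponent takes the values $1,\frac12,\frac13,\dots$ and drops at $\rho=\frac43,\frac32,\frac85,\dots$. The lower bound is unconditional and holds before any data expires.

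## 1. Introduction

A service that summarizes recent records usually treats them as a multiset. Its algorithm nevertheless reads them in some order, and that order can be sensitive: it may show which group of patients reported first. Event-level privacy protects a change to one update. It says little about a rearrangement of the whole stream, and the outputs of many small-space algorithms depend heavily on which records came first.

The adjacency relation in Upadhyay (2019) protects against such rearrangements. It is introduced as a sliding window version of event-level privacy, but its formal statement compares only the vectors formed by the last $w$ updates. Every permutation of a window is therefore adjacent to it. Later work on the same problem, such as Blocki et al. (2023), compares streams position by position.

For $\ell_1$ heavy hitters, the choice matters little. A small uniform sample of the window solves the problem, and the law of that sample ignores order. We ask whether the choice ever matters, and find that it changes the space complexity of a basic geometric problem exponentially.

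### 1.1. Formal Problem Description

We write $|x|$ for the Euclidean norm, $B(a,r)$ for a closed ball in $\mathbb R^d$, and $\mathbb B=B(0,1)$. The universe $\mathcal X$ consists of the points of $\mathbb B$ whose coordinates are multiples of $1/w$, so $\ln|\mathcal X|=O(d\log w)$. An update is a point of $\mathcal X$ or a blank.

The points among the last $w$ updates are *live* and form a multiset $W$. Its minimum enclosing ball is $B(c^*,R)$, taken to be $B(0,0)$ if $W$ is empty. Copies of a point count as separate elements. An algorithm releases one answer, at an arbitrary fixed time.

**Definition 1** (Adjacency). *Two streams of equal length are* histogram adjacent *if the frequency vectors of their windows are at $\ell_1$ distance at most one (Upadhyay, 2019). They are* event adjacent *if they differ in one position, where one of them has a blank.*

**Definition 2** (Differential privacy). *An algorithm $\mathfrak M$ is $(\varepsilon,\delta)$-histogram private if $\Pr[\mathfrak M(x)\in E]\le e^\varepsilon\Pr[\mathfrak M(x')\in E]+\delta$ for all histogram adjacent $x,x'$ and all events $E$. Event privacy is defined likewise. We omit $\delta$ when it is zero.*

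**Definition 3** (Enclosing ball). *An algorithm is $(\rho,\beta,\tau)$-accurate if, on every stream, with probability at least $2/3$ it outputs a center $c$ such that $B(c,\rho R+\beta)$ contains all but at most $\tau$ elements of $W$.*

An algorithm uses space $S\ge1$ if, on every stream and after every update, its memory has expected length at most $S$ bits in a fixed prefix-free encoding. We do not charge for computation at the time of the release.

**Our Contributions.** Put $\rho_k=2k/(k+1)$.

**Theorem 1.** *Fix $\rho\in[1,2)$ and let $k=\lfloor\rho/(2-\rho)\rfloor$, so that $\rho_k\le\rho<\rho_{k+1}$. Fix a sufficiently small $\beta>0$ and a sufficiently large $C$. Suppose $C\log w\le d\le\mathrm{polylog}\,w$ and $1/\mathrm{polylog}\,w\le\varepsilon\le1$. There is $\tau_0=\mathrm{polylog}\,w$ such that, for $\tau_0\le\tau\le w$, the least space of an $\varepsilon$-histogram private, $(\rho,\beta,\tau)$-accurate algorithm is $(w/\tau)^{1/k}$, up to factors polylogarithmic in $w$.*

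Theorem 1 combines Theorems 3 and 4 below. For polylogarithmic $\tau$, it gives the following bounds.

| Ratio $\rho$ | $[1,\frac43)$ | $[\frac43,\frac32)$ | $[\frac32,\frac85)$ | $[\frac85,\frac53)$ | $\cdots$ |
|---|---|---|---|---|---|
| Space | $\widetilde\Theta(w)$ | $\widetilde\Theta(w^{1/2})$ | $\widetilde\Theta(w^{1/3})$ | $\widetilde\Theta(w^{1/4})$ | $\cdots$ |

Every point in the convex hull of $W$ has ratio $2$, so the noisy mean of a sample already attains the best constant ratio possible in polylogarithmic space.

Event privacy is much cheaper. In polylogarithmic space it allows ratio $4/3$, and ratio $1.22$ on streams of length at most $w$ (Corollary 1). Our lower bound uses only streams of length $w$. At ratio $1.22$, hiding their order thus raises the space from polylogarithmic to nearly linear.

**Challenges of Hiding the Order.** A streaming algorithm for this problem discards points that fall inside balls it has already built. Reordering the stream changes these balls and the points that survive, so the summary has high sensitivity. Linear sketches and uniform samples avoid this difficulty, but a lower bound cannot assume either form, since only the output is required to be private.

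**Our Approach.** For the lower bound, we arrange random points in a tree and straighten one path from the root, an edge at a time. The algorithm cannot detect a step if the affected subtree arrives first. Privacy lets us move a different subtree to the front for each step.

For the upper bound, we keep an order-dependent summary at each of $k$ sampling rates. We then release $k$ balls in turn. The earlier balls determine a public family of balls, a few of which contain everything lost by the next summary. We fit the next ball with a convex program that may ignore members of this family at a small price. Its solution barely depends on what was lost, so a little noise hides the order.

## 2. Prior Related Work

Upadhyay (2019) gives a space lower bound for private heavy hitters that is logarithmic in $w$. Dinur et al. (2023) separate private from non-private space under cryptographic assumptions, and Epasto et al. (2026) do so unconditionally for user-level privacy. Our separation is between two privacy notions that have equal power offline. Andersson et al. (2026) study another enlargement of stream adjacency, and Cohen et al. (2026) require deleted records to leave no trace. Both concern error under continual observation.

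The closest work on order is by Feldman et al. (2010). They simulate streaming algorithms for symmetric functions by mergeable ones, and give separations through variants of the index problem. Their simulation needs order invariance for each fixing of the coins. Histogram privacy gives only approximate invariance of the output law. Related requirements are history independence (Naor & Teague, 2001) and private approximation (Feigenbaum et al., 2006).

Polynomial space bounds are known for diameter in streams with deletions (Khanna et al., 2025; Padaki et al., 2026), through reductions to linear sketches. Our hard streams have no deletions. For non-private enclosing balls we use the following result. A recent preprint (arXiv:2612.12054) sharpens its constant to $2/\sqrt e$, up to an arbitrarily small loss.

**Theorem 2** (Agarwal & Sharathkumar, 2010; Chan & Pathak, 2014). *A deterministic one-pass algorithm storing $O(1)$ input points finds an enclosing ball whose radius is at most $1.22$ times the minimum.*

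Our summary combines the ball covers of Agarwal & Sharathkumar, the radius-growth argument of Bădoiu et al. (2002), and the practice of keeping two generations of witnesses (Cohen-Addad et al., 2016). Its sampling is in the spirit of Clarkson (1995). We also use sample-and-aggregate (Nissim et al., 2007), output perturbation (Chaudhuri et al., 2011), and the folklore conversion to pure privacy by mixing with a uniform output. Two standard facts are needed.

**Fact 1** (see Bădoiu et al., 2002). *If a set with minimum enclosing ball $B(o,\varrho)$ lies in $B(a,r)$, then $|a-o|^2+\varrho^2\le r^2$.*

**Fact 2** (Lovász, 1975). *If at most $w$ elements have a fractional set cover of total weight $h$, then at most $(1+\ln w)h$ of the sets cover them.*

We also use repeatedly that $|x-y|^2$ is $4$-Lipschitz in each argument on $\mathbb B$.

## 3. Arrival Order and Privacy

An algorithm that stores the window can shuffle it, blanks included, and run an event private algorithm on the result. Shuffles of histogram adjacent windows can be coupled to differ in at most one position. Any gap between the two notions is therefore caused by space. We first show that event privacy adds little space. Until Section 3.3, $\beta\in(0,1)$ is a constant and $0<\varepsilon\le1$.

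**Claim 1.** *Suppose a deterministic algorithm with space $S$ always finds a center within $\rho R+\beta/4$ of all live points. Then there is an $\varepsilon$-event private, $(\rho,\beta,\tau)$-accurate algorithm with space $O(Sd/\varepsilon)$ and $\tau=\mathrm{poly}(d,\log w,1/\varepsilon)$.*

*Proof.* Run $g=\lceil20d/(\varepsilon\beta)\rceil$ copies. We may assume $w\ge g$, since otherwise $\tau=g$ makes accuracy trivial. Send each update to a uniformly random copy and a blank to the others. Project each copy's center onto $\mathbb B$ and round it toward zero to $\mathcal X$. It is then within $r=\rho R+\beta/2$ of that copy's live points.

Release the mean of the centers, adding $\mathsf{Lap}(2\sqrt d/(g\varepsilon))$ to each coordinate. One update affects one center, so this is $\varepsilon$-event private.

Let $n=g\ln(10g|\mathcal X|)$. If $B(c,r)$ misses more than $n$ live elements, a given copy receives none of them with probability at most $e^{-n/g}$. A union bound over copies and $c\in\mathcal X$ shows that, with probability at least $0.9$, each center misses at most $n$ elements. By convexity, their mean misses at most $gn$. By Markov's inequality, the noise has norm above $\beta/2$ with probability at most $32d^2/(g\varepsilon\beta)^2<0.1$. □

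### 3.1. An Order-Dependent Summary of the Window

Fix a constant $0<\eta\le1/4$, and put $\gamma=12\sqrt\eta$ and $T=\lceil4/\eta^2\rceil+2$. Call $B(a',r')$ *subordinate* to $B(a,r)$ if
$$|a'-a|^2+r'^2\le r^2+\gamma.$$
An *$M$-cover* of a multiset is a cover by at most $M$ sets, each a ball centered in $\mathbb B$ or a single element.

The summary receives points, some of which are *marked*.

**Algorithm 1** TREE$(M)$

Each node has a ball, and the root has $\mathbb B$. A node works in phases. Each phase has its own children and a witness list $Q$, initially empty. Points enter at the root. A node with radius $r$ handles a point $y$ as follows.

1. If $r>2\eta$, look for a nonempty sublist of $Q$ with at most $T$ entries whose minimum enclosing ball has a center $o$ with $|y-o|\le r-\eta$. If there is one, pass $y$ to the current phase's child with ball $B(o,r-\eta)$, creating it if needed. Break ties by a fixed rule.
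2. If $y$ was not passed on, the current phase *holds* $y$. If in addition $y$ is marked, append it to $Q$.
3. When $|Q|=TM$, the phase is complete. Delete the node's previous complete phase, with its held points and all its descendants, and start a new phase.

Held points are erased when they expire. Witness lists are unaffected by expiry.

Let $Z$ be the multiset of live points currently held. Every other live input is *lost*. A node has at most two phases, each with at most $(TM+1)^T$ children. The number of nodes is therefore at most
$$K(M)=\big(2(TM+1)^T\big)^{\lceil1/\eta\rceil}=\mathrm{poly}(M).$$

**Lemma 1.**

1. *Given any $M$-cover of the marked elements of $Z$, the lost points lie in at most $K(M)$ balls centered in $\mathbb B$, each subordinate to a ball of that cover.*
2. *If points are marked independently with probability $1/\Lambda$, then* TREE$(M)$ *uses space $\Lambda\cdot\mathrm{poly}(M,d,\log w)$.*

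*Proof.* We first show that any $T$ witnesses of one phase, at a node of radius $r'$, have enclosing radius $\varrho\ge r'-2\eta$. Suppose not. Let $B(o_j,\varrho_j)$ be the minimum enclosing ball of the first $j$ of them. The next one was held, so its distance from $o_j$ exceeds $r'-\eta>\varrho_j+\eta$. With $\Delta=|o_{j+1}-o_j|$, Fact 1 and the triangle inequality give
$$\varrho_{j+1}^2\ge\varrho_j^2+\Delta^2,\qquad \varrho_{j+1}\ge\varrho_j+\eta-\Delta.$$
Whether or not $\Delta\ge\eta/2$, the squared radius grows by at least $\eta^2/4$. Thus $\varrho^2\ge(T-1)\eta^2/4>1$, a contradiction.

Now let $y$ be lost, and consider the deleted phase nearest the root on its path. The node of that phase still exists, and its ball $B(a',r')$ contains $y$. The complete phase now kept at this node began after $y$ arrived. Its $TM$ witnesses are therefore marked elements of $Z$.

Some set of the cover contains $T$ of these witnesses. Since $T>1$, this set is a ball $B(a,r)$. Let $B(o,\varrho)$ be the minimum enclosing ball of the $T$ witnesses. We have shown that $\varrho^2\ge r'^2-4\eta$. Applying Fact 1 to both balls gives $|o-a'|\le2\sqrt\eta$ and $|o-a|^2+\varrho^2\le r^2$. Hence
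$$|a'-a|^2+r'^2\le|o-a|^2+8\sqrt\eta+\varrho^2+4\eta\le r^2+\gamma.$$
There are at most $K(M)$ node balls, which proves part 1.

For part 2, the phase that holds a point is determined before the point's mark is read. Fix a live input $y$ and let $n=\lceil16\Lambda(TM+\ln w)\rceil$. The probability that its phase holds more than $n$ points from $y$ onward is at most
$$\Pr[\mathrm{Bin}(n,1/\Lambda)<TM]\le w^{-2}.$$
A union bound over $y$ gives $\mathbb E|Z|\le2K(M)n+1$. A point and its age take $O(d\log w)$ bits. The witness lists contain at most $2K(M)TM$ points, and each child's ball is specified by a sublist. □

The next lemma explains where $\rho_k$ comes from.

**Lemma 2.** *Let $\mu=(k-1)/(k+1)$ and $\xi\ge0$. If $x\in W$, $|x-\bar c|^2\le k\sigma$ and $|a-c^*|^2+\sigma\le R^2+\xi$, then*
$$|x-\mu a-(1-\mu)\bar c|^2\le\rho_k^2R^2+2\xi.$$

*Proof.* Note that $(1-\mu)k=1+\mu=\rho_k$. Put $\Delta=|a-c^*|$. By convexity, the left side is at most
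$$\mu(R+\Delta)^2+(1+\mu)(R^2-\Delta^2+\xi)=\rho_k^2R^2-(\mu R-\Delta)^2+\rho_k\xi.\qquad\square$$

**Corollary 1.** *With space and $\tau$ both $\mathrm{poly}(d,\log w,1/\varepsilon)$, an $\varepsilon$-event private algorithm can be $(4/3,\beta,\tau)$-accurate. On streams of length at most $w$, it can be $(1.22,\beta,\tau)$-accurate.*

*Proof.* Run TREE$(1)$ with all points marked, and let $B(a,r)$ be the minimum enclosing ball of $Z$. By Lemma 1, every live $x$ satisfies $|x-a|^2\le2(r^2+\gamma)$. Fact 1 and Lemma 2, with $k=2$ and $\bar c=a$, give $|x-a|\le\frac43R+\sqrt{2\gamma}$. Take $\eta$ small and apply Claim 1. For the second statement, apply Claim 1 to Theorem 2. □

### 3.2. Private Enclosing Ball under Histogram Adjacency

**Theorem 3.** *Fix an integer $k\ge1$ and $\beta\in(0,1)$. There is $\tau_0=\mathrm{poly}(d,\log w,1/\varepsilon)$ such that the following hold for $\tau_0\le\tau\le w$.*

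1. PRIVATE-BALL *(Algorithm 2) is $\varepsilon$-histogram private.*
2. *It is $(\rho_k,\beta,\tau)$-accurate.*
3. *It uses space $(w/\tau)^{1/k}\,\mathrm{poly}(d,\log w,1/\varepsilon)$.*

Choose a constant $\eta\le1/(21k)$ with $2\sqrt{k\gamma}+\eta\le\beta$. Set
$$\delta=\frac{\varepsilon}{10|\mathcal X|},\qquad s=\frac{\eta}{(d+1)\ln(k(d+1)/\delta)},\qquad \nu=\frac{\varepsilon s}{k(d+1)}.$$
Starting from $K_1=1$, define
$$\lambda_i=\frac{\nu^2}{15K_i},\qquad M_i=K_i+1+\Big\lceil\frac{3(1+\ln w)}{\lambda_i\eta}\Big\rceil,\qquad K_{i+1}=K(M_i).$$
Finally, let $\tau_0=8(M_k+\ln(20|\mathcal X|))+\sqrt d/\eta$ and $\Lambda=(\tau_0w/\tau)^{1/k}$. Since $k$ and $\eta$ are constants, $K_i$, $M_i$ and $\tau_0$ are $\mathrm{poly}(d,\log w,1/\varepsilon)$.

The release computes pairs $(c_i,\sigma_i)\in\mathbb B\times\mathbb R$, starting from $(c_0,\sigma_0)=(0,-1)$. Each $\sigma_i$ acts as a squared radius, and a ball with negative squared radius is empty. Let $\mathcal A_0=\emptyset$. Let $\mathcal A_i$ consist of the balls $B(a,r)$, $a\in\mathbb B$, such that for some $1\le l\le i$,
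$$\frac{|a-c_l|^2}{i+1-l}+r^2\le\sigma_l+(i+1-l)\gamma.\tag{1}$$

In round $i$, a *weighting* $z$ for a multiset $Z$ assigns nonnegative weights to finitely many balls of $\mathcal A_{i-1}$ and single elements of $Z$. Write $\|z\|_1$ for its total weight and $z(y)$ for the weight of the sets containing $y$. For $c\in\mathbb B$, define
$$\Psi_Z(c)=\min_z\Big[\lambda_i\|z\|_1+\max\Big\{\max_{0\le l<i}\big(|c-c_l|^2+\sigma_l\big),\ \max_{y\in Z}\big(|c-y|^2-z(y)\big)\Big\}\Big].$$
The minimum is attained because the balls cut out only finitely many subsets of $Z$.

**Algorithm 2** PRIVATE-BALL

*During the stream:*

1. Give each point an independent uniform label in $[0,1]$. It belongs to level $i$ if its label is at most $\Lambda^i/w$.
2. Store all live points of level $1$. For $2\le i\le k$, feed level $i$ to a copy of TREE$(M_{i-1})$, marking the points of level $i-1$.

*At the release,* let $Y_i$ be the live points of level $i$, and let $Z_i\subseteq Y_i$ be those held. In particular, $Z_1=Y_1$.

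3. For $i=1,\dots,k$:
   - Find the minimizer $\hat c_i$ and minimum value $\psi_i$ of $\Psi_{Z_i}$ on $\mathbb B$.
   - Add independent $\mathsf{Lap}(s)$ noise to each coordinate of $(\hat c_i,\psi_i)$, obtaining $(\tilde c_i,\tilde\psi_i)$.
   - Let $c_i$ be the projection of $\tilde c_i$ onto $\mathbb B$, and let $\sigma_i=\tilde\psi_i+11\eta$.
4. Let $\bar c$ be the center of the minimum enclosing ball of
$$U=\bigcup_{l=1}^k B\Big(c_l,\sqrt{(k+1-l)(\sigma_l+k\gamma)}\Big),$$
or $0$ if $U$ is empty.
5. With probability $0.9$, output $\frac{k-1}{k+1}c_k+\frac2{k+1}\bar c$, rounded toward zero to $\mathcal X$. Otherwise output a uniform point of $\mathcal X$.

*Proof of Theorem 3.* We establish two properties of $\Psi$ and an invariant of the rounds. Accuracy and privacy then follow from these.

After $|c|^2$ is subtracted, the expression defining $\Psi_Z$ is jointly convex in $(c,z)$. Hence $\Psi_Z(c)-|c|^2$ is convex, and the minimizer $\hat c$ of $\Psi_Z$ satisfies
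$$\Psi_Z(c)\ge\Psi_Z(\hat c)+|c-\hat c|^2\qquad(c\in\mathbb B).\tag{2}$$

**Claim 2** (Stability). *Suppose $Z\subseteq Y$ and $Y\setminus Z$ is covered by $K$ sets, each a ball of $\mathcal A_{i-1}$ or a single element. Then $\Psi_Z\le\Psi_Y\le\Psi_Z+5\lambda_iK$ in round $i$.*

*Proof.* For the first inequality, restrict a weighting for $Y$ to $Z$. For the second, take an optimal weighting for $Z$ and add weight $5$ to each of the $K$ sets. Every new element then contributes at most $4-5=-1$, which is no more than the term with $l=0$. □

Call a round *good* if its noise vector has Euclidean norm at most $2\eta$.

**Lemma 3** (Invariant). *For every stream and every choice of labels, if all rounds before $i$ are good, then*

*(a) $Y_i\setminus Z_i$ is covered by at most $K_i$ balls of $\mathcal A_{i-1}$.*

*If round $i$ is also good, then*

*(b) $|c_i-c^*|^2+\sigma_i\le R^2+21i\eta$, and $|c_i-c_l|^2+\sigma_l\le\sigma_i$ for all $l<i$;*

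*(c) $Y_i$ has an $M_i$-cover whose balls belong to $\mathcal A_{i-1}\cup\{B(c_i,\sqrt{\sigma_i})\}$.*

*Proof.* We use induction on $i$. Part (a) is trivial for $i=1$. Assume (a) for $i$, and suppose round $i$ is good. Then $|c_i-\hat c_i|\le2\eta$ and $\psi_i+9\eta\le\sigma_i\le\psi_i+13\eta$.

Taking $z=0$ and using (b) for the earlier rounds gives $\Psi_{Z_i}(c^*)\le R^2+21(i-1)\eta$. By (2),
$$|c_i-c^*|^2+\sigma_i\le|\hat c_i-c^*|^2+\psi_i+21\eta\le R^2+21i\eta.$$
For $l<i$, the definition of $\Psi$ gives $|\hat c_i-c_l|^2+\sigma_l\le\psi_i$. Thus $|c_i-c_l|^2+\sigma_l\le\psi_i+8\eta\le\sigma_i$. This proves (b).

Let $z$ be an optimal weighting at $\hat c_i$. Since $\psi_i\le2$ and the term with $l=0$ is at least $-1$, we have $\|z\|_1\le3/\lambda_i$. An element $y\in Z_i$ with $z(y)\le\eta$ satisfies $|y-\hat c_i|^2\le\psi_i+\eta$, and hence $|y-c_i|^2\le\sigma_i$. The other elements of $Z_i$ are fractionally covered by $z/\eta$. By Fact 2, at most $3(1+\ln w)/(\lambda_i\eta)$ sets cover them. Adding the balls from (a) proves (c).

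It remains to prove (a) for $i+1$. The marked elements of $Z_{i+1}$ belong to $Y_i$, so Lemma 1 applies to the cover in (c). We must check that a ball $B(a',r')$ subordinate to a ball of this cover belongs to $\mathcal A_i$. For $B(c_i,\sqrt{\sigma_i})$, this is (1) with $l=i$. Otherwise, let the covering ball be $B(a,r)\in\mathcal A_{i-1}$, with index $l$, and put $j=i-l$. By Cauchy–Schwarz,
$$\frac{|a'-c_l|^2}{j+1}+r'^2\le\frac{|a-c_l|^2}{j}+|a'-a|^2+r'^2\le\frac{|a-c_l|^2}{j}+r^2+\gamma\le\sigma_l+(j+1)\gamma.$$
This is (1) for $\mathcal A_i$. □

The next lemma lets us replace the $k$ balls by one.

**Lemma 4** (Merging). *Suppose $t_1\le\dots\le t_k$, $t_k\ge0$, and $|c_l-c_m|^2\le t_k-t_l$ for all $l<m$. Then the union of the balls $B(c_l,\sqrt{(k+1-l)t_l})$ has enclosing radius at most $\sqrt{kt_k}$.*

*Proof.* Let $B(\bar c,P)$ be its minimum enclosing ball, and put $j_l=k+1-l$. We can write $\bar c=\sum_l\pi_lc_l$ for a probability vector $\pi$ supported on the balls that touch the boundary. Otherwise, moving $\bar c$ toward the convex hull of their centers would reduce $P$.

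Put $a=1-\pi_1$. If $a=0$, then $P^2=kt_1$ and we are done. Otherwise,
$$\sum_l\pi_l|c_l-\bar c|^2=\sum_{l<m}\pi_l\pi_m|c_l-c_m|^2\le a\sum_l\pi_l(t_k-t_l).$$
A touching ball has $P=\sqrt{j_lt_l}+|c_l-\bar c|$, so Cauchy–Schwarz gives
$$\frac{P^2}{j_l+a}\le t_l+\frac{|c_l-\bar c|^2}{a}.$$
Averaging yields $P^2\sum_l\pi_l/(j_l+a)\le t_k$. Since $\sum_l\pi_lj_l\le k-a$, Jensen's inequality shows that the sum is at least $1/k$. □

*Accuracy.* Except with probability $\delta$, every noise coordinate has magnitude at most $\eta/(d+1)$. Then every noise vector has norm at most $\eta$, and all rounds are good.

If $x$ lies in a ball $B(a,r)\in\mathcal A_{k-1}$ with index $l$, then
$$|x-c_l|^2\le(k+1-l)\Big(\frac{|a-c_l|^2}{k-l}+r^2\Big)\le(k+1-l)(\sigma_l+k\gamma).$$
By Lemma 3(c), $U$ therefore contains all but at most $M_k$ elements of $Y_k$.

Put $t_l=\sigma_l+k\gamma$. Lemmas 3(b) and 4 give $|x-\bar c|^2\le kt_k$ for every $x\in U$. Since $21\eta\le\gamma$, we also have $|c_k-c^*|^2+t_k\le R^2+2k\gamma$. Apply Lemma 2, and note that rounding costs at most $\sqrt d/w\le\eta$. The center computed in step 5 is then within $\rho_kR+\beta$ of all but at most $M_k$ elements of $Y_k$.

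Each live element belongs to $Y_k$ independently with probability $\tau_0/\tau$. Suppose $c\in\mathcal X$ and $B(c,\rho_kR+\beta)$ misses more than $\tau$ elements of $W$. By a Chernoff bound, it misses at most $M_k$ elements of $Y_k$ with probability at most $e^{-\tau_0/8}\le1/(20|\mathcal X|)$. After a union bound over $c$, the total failure probability is at most $\delta+1/20+1/10<1/3$.

*Privacy.* Take two histogram adjacent streams, and use primes for the second. Couple their labels so that common window elements receive equal labels, and fix all labels. Then $Y_i$ and $Y_i'$ differ in at most one element.

Consider a transcript $(\tilde c_i,\tilde\psi_i)_{i\le k}$ whose noise vectors under the first stream all have norm at most $\eta$. We show by induction that producing it from the second stream requires only good rounds.

Suppose this holds before round $i$. The transcript determines the same $\mathcal A_{i-1}$ for both streams, and Lemma 3(a) applies to both. Applying Claim 2 along the chain $Z_i,Y_i,Y_i',Z_i'$ gives
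$$\sup_{c\in\mathbb B}|\Psi_{Z_i}(c)-\Psi_{Z_i'}(c)|\le5\lambda_i(2K_i+1)\le\nu^2.$$
Hence $|\psi_i-\psi_i'|\le\nu^2\le\nu$. Adding the two instances of (2) gives $|\hat c_i-\hat c_i'|\le\nu$. The two noise vectors therefore differ in $\ell_1$ norm by at most $(d+1)\nu=\varepsilon s/k\le\eta$. So round $i$ is good for the second stream, and the two Laplace densities differ by a factor of at most $e^{\varepsilon/k}$.

The transcripts considered have probability at least $1-\delta$ under the first stream. Multiplying over rounds and averaging over labels shows that the transcript is $(\varepsilon,\delta)$-histogram private. If $p$ and $p'$ are the probabilities of computing a given center, then $p\le e^\varepsilon p'+\delta$. By the choice of $\delta$,
$$0.9p+\frac{0.1}{|\mathcal X|}\le e^\varepsilon\Big(0.9p'+\frac{0.1}{|\mathcal X|}\Big).$$
The output is thus $\varepsilon$-histogram private.

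*Space.* We have $\mathbb E|Y_1|\le\Lambda$. A point of level $i\ge2$ is marked with probability $1/\Lambda$, independently of the others. Lemma 1(2) gives the stated bound, which finishes the proof of Theorem 3. □

### 3.3. A Matching Space Lower Bound

The lower bound holds for an easier task. The algorithm may output $L$ centers, and a point counts as covered if it is within $\rho R+\beta$ of any of them.

**Theorem 4.** *Fix an integer $k\ge1$ and $1\le\rho<\rho_{k+1}$. There are constants $\beta,C>0$ such that the following holds for $d\ge C\log w$, $\varepsilon\ge0$, $\delta\le e^{-k\varepsilon}/(8k)$ and integers $\tau\ge0$. Every $(\varepsilon,\delta)$-histogram private algorithm that is $(\rho,\beta,\tau)$-accurate with $L$ centers on streams of length $w$ uses space*
$$S=\Omega\bigg(e^{-(2k+1)\varepsilon}\Big(\frac{w}{(\tau+1)L}\Big)^{1/k}\bigg).$$

The proof invokes privacy only for streams that are permutations of each other. It therefore also applies to every non-private algorithm whose output law ignores order.

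*Proof.* Put $m=k+1$. Since $\rho(m+1)/2<m$, we can fix $\theta\in(0,1/m]$ such that
$$2\alpha:=\sin(m\theta)-\rho\theta(m+1)/2>0.$$
Let
$$b_1=\Big\lceil\frac{128e^{k\varepsilon}L}{\alpha^2}\Big\rceil,\qquad b=\Big\lfloor\Big(\frac{w}{(\tau+1)b_1}\Big)^{1/k}\Big\rfloor.$$
We may assume that $w$ is large and $b\ge1$, since otherwise the claimed bound is at most a constant. We use only the first $\lceil C\log w\rceil$ coordinates, and call this number $d$. A *Gaussian* means a vector with law $\mathcal N(0,I/d)$.

Take a tree of depth $m$ in which the root has $b_1$ children and every other internal node has $b$. Each node receives a position. A child of a node at position $p$ is *ordinary* if its position is $\cos\theta\,p+\sin\theta\,g$ for a fresh Gaussian $g$.

Choose a uniformly random path from the root to a leaf, called the *spine*. For independent Gaussians $u,v$ and real $x$, put
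$$q_x=\cos(x\theta)\,u+\sin(x\theta)\,v.$$
For $1\le j\le m$, the distribution $H_j$ places the spine nodes of depths $0,\dots,j$ at $q_0,\dots,q_j$. All other nodes are ordinary.

A leaf at position $y$ contributes $\tau+1$ consecutive copies of $y/2$, rounded toward zero to $\mathcal X$, or blanks if $|y|>2$. The stream is padded with blanks to length $w$. Order $O_0$ lists the leaves from left to right. For $j\ge1$, order $O_j$ first lists the leaves below the spine node of depth $j$ and then the rest, each part from left to right.

Project the output centers onto $\mathbb B$, which can only improve coverage, and double them. Let $E$ be the event that some resulting center $z$ has $\langle z,v\rangle\ge\alpha$. Write $P_j$ for the probability of $E$ under $H_j$ in order $O_{j-1}$.

**Claim 3** (A straight spine attracts a center). $P_m\ge1/2$.

*Proof.* Fix the spine. Consider a leaf at position $y$ whose deepest spine ancestor, possibly itself, has depth $j$. Under $H_m$,
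$$\mathbb E|y-q_{k/2}|^2=2-2\cos^{m-j}(\theta)\cos\big((j-k/2)\theta\big)\le\theta^2\big(m-j+(j-k/2)^2\big).$$
The last expression is convex in $j$ and equals $\theta^2(m+1)^2/4$ at both $j=0$ and $j=m$.

Fix a small constant $\xi>0$. For $C$ large, Gaussian concentration and a union bound show that, with probability at least $1-1/w$:

- every leaf has $|y|\le2$ and $|y-q_{k/2}|\le\theta(m+1)/2+\xi$;
- $|v|\le1+\xi$ and $\langle q_m,v\rangle\ge\sin(m\theta)-\xi$.

The spine leaf occurs $\tau+1$ times, so a successful output covers it. For the corresponding doubled center $z$,
$$\langle z,v\rangle\ge\langle q_m,v\rangle-|z-q_m|\,|v|\ge2\alpha-O(\xi+\beta+\sqrt d/w).$$
This is at least $\alpha$ when $\xi,\beta$ are small and $w$ is large. Thus $P_m\ge2/3-1/w\ge1/2$. □

**Claim 4** (A random branch does not). $P_1\le16L/(\alpha^2b_1)+1/w$.

*Proof.* Under $H_1$, the positions have the law of a tree in which every child is ordinary, independently of the spine. Let $g_1,\dots,g_{b_1}$ be the Gaussians generating the root's children. Then $v=g_I$, where $I$ is the first step of the spine. In order $O_0$, the index $I$ is independent of the positions and the output.

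For $C$ large, with probability at least $1-1/w$ we have $|g_i|^2\le2$ and $|\langle g_i,g_{i'}\rangle|\le\alpha^2/8$ for all $i\ne i'$. Suppose $|z|\le2$ and $\langle z,g_i\rangle\ge\alpha$ for $n$ indices. Summing over them gives $n\alpha\le2\sqrt{2n+n^2\alpha^2/8}$, so $n\le16/\alpha^2$. The claim follows by summing over the $L$ centers. □

**Lemma 5** (One step). *For $1\le j\le k$,* $\ P_{j+1}\le e^\varepsilon P_j+\delta+\sqrt{S/(2b)}$.

*Proof.* We first compare $H_j$ and $H_{j+1}$, both in order $O_j$. We have
$$q_{j+1}=\cos\theta\,q_j+\sin\theta\,q_j^\perp,\qquad q_j^\perp=-\sin(j\theta)\,u+\cos(j\theta)\,v,$$
and $q_j^\perp$ is a Gaussian independent of $q_j$. Under either distribution, given $q_j$ and the spine, the subtree read first therefore has the law of an ordinary subtree rooted at $q_j$.

Let $X_1,\dots,X_b$ be the positions of the children of its root, and let $\Pi$ be the memory after the subtree has been read. Under $H_{j+1}$, we have $q_{j+1}=X_I$, where $I$ is uniform and independent of $(q_j,X_1,\dots,X_b,\Pi)$. Under $H_j$, the vector $q_{j+1}$ is distributed as one more ordinary child, independent of $\Pi$ given $q_j$.

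The $X_i$ are independent given $q_j$. Hence their conditional mutual informations with the memory satisfy
$$\sum_{i=1}^b\mathsf I(X_i;\Pi\mid q_j)\le\mathsf H(\Pi)\le S.$$
By Pinsker's inequality and concavity, the two laws of $(q_j,q_{j+1},\Pi)$ are at total variation distance at most $\sqrt{S/(2b)}$.

The pair $(q_j,q_{j+1})$ determines $(u,v)$. The first $j$ steps of the spine are independent of the triple above. Given these steps and $(u,v)$, the rest of the stream is generated by the same rule in both distributions, independently of the first subtree. The two probabilities of $E$ thus differ by at most $\sqrt{S/(2b)}$.

Finally, fix any outcome of $H_j$, including $v$ and the spine. Its streams in orders $O_j$ and $O_{j-1}$ have the same frequency vector. Applying privacy and averaging shows that $E$ has probability at most $e^\varepsilon P_j+\delta$ under $H_j$ in order $O_j$. □

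Iterating Lemma 5 and using Claim 3 gives
$$\tfrac12\le e^{k\varepsilon}\Big(P_1+k\delta+k\sqrt{S/(2b)}\Big).$$
Since $w\ge b_1\ge128e^{k\varepsilon}$, Claim 4 gives $e^{k\varepsilon}P_1\le1/4$. By assumption, $e^{k\varepsilon}k\delta\le1/8$. Therefore $S\ge be^{-2k\varepsilon}/(32k^2)$, and substituting $b$ proves Theorem 4. □

## 4. Discussion and Future Work

Defining adjacency through frequency vectors costs nothing offline, but it can force a streaming algorithm to use nearly linear space. For enclosing balls we have determined the space exponent at every ratio below two.

Our upper bound has three limitations. The degree of its polylogarithmic factor grows quickly with $k$ and $1/\beta$. Its additive error is relative to the size of the domain. We have also not bounded the time or working memory of its release step. Removing these limitations would be useful.

It also remains open what hiding the order costs under continual release, and for other problems usually solved greedily, such as clustering with many centers.
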